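# Sound and Complete Separation Criteria for Fixpoint Semantics, and Their Application to Logic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian networks owe much of their usefulness to d-separation, which tells exactly which conditional independencies follow from a graph. In this paper, the corresponding result is proved for fixpoint semantics, whose dependency graphs have cycles and signs. We consider symmetric approximation operators on finite products of complete lattices under eight semantics, including the supported, stable, regular and well-founded ones. For each semantics, a linear-time test on the signed graph succeeds if and only if the independence holds among the models of every operator on that graph. One normal logic program per graph and semantics, with several atoms per vertex, has exactly the independencies that the test finds.

We then treat programs with one atom per vertex, in which the rules for different atoms are drawn independently at random. For the stable and well-founded semantics, we give context-specific tests that are sound and, in two-valued contexts, complete for almost all probabilities. In this setting, deciding whether a graph entails an independence takes linear time for the stable semantics and is coNP-complete for the well-founded semantics.

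## 1 Introduction

Local reasoning in a Bayesian network rests on one theorem: a conditional independence holds in all distributions on an acyclic graph exactly when the corresponding vertices are d-separated (Geiger, Verma and Pearl 1990). Soundness allows a problem to be divided after inspecting only the graph. Completeness says that no other inspection of the graph can find more.

Heyninck (2024) proposed to bring such reasoning to knowledge representation through *approximation fixpoint theory* (AFT), so that one account would serve many formalisms. He defined conditional independence for operators and showed that it splits the search for fixpoints. For logic programs, he observed that plain graph separation is unsound, gave a sufficient condition, and asked for more comprehensive criteria, and possibly necessary ones.

His notion requires that the conditioning part depends on nothing else. It therefore does not cover even the chain $a\to b\to c$, in which $b$ screens off $c$ from $a$. We pose the question for the fixpoints themselves: *which conditional independencies among the models follow from the signed dependency graph?*

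The answer depends on the semantics. An observed positive cycle transmits dependence between stable models, but not between supported ones. An observed cycle through negation transmits dependence under the well-founded semantics, but not under the stable one. Under the regular semantics, it does so only if it can be reached from an odd cycle. The contributions are as follows.

(1) A linear-time separation criterion for each of eight AFT-semantics, sound for all symmetric approximation operators on finite products of complete lattices (Theorem 1).

(2) Completeness of all eight criteria on every finite signed graph, witnessed by normal logic programs with several atoms per vertex (Theorem 2).

(3) For random programs with one atom per vertex and independently drawn definitions, sound context-specific criteria for the stable and well-founded semantics. They are complete in two-valued contexts for almost all probabilities (Theorem 3).

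(4) The complexity of entailment in the latter setting: linear time for the stable semantics, and coNP-complete for the well-founded semantics (Theorem 4).

**Outline of the Paper**: Section 2 fixes notation. Section 3 defines independence among models. The criteria are introduced and shown to be sound in Section 4, and complete in Section 5. Section 6 treats random logic programs. Section 7 discusses earlier work and Section 8 concludes. Proofs are in the appendix.

## 2 Background and Preliminaries

### 2.1 Logic Programming

A *normal logic program* $\mathcal P$ is a finite set of rules $p\leftarrow p_1\wedge\dots\wedge p_n\wedge \mathrm{not}\,q_1\wedge\dots\wedge\mathrm{not}\,q_k$. An interpretation is a pair $(x,y)$ of sets of atoms with $x\subseteq y$. Atoms in $x$ have the value $\mathsf T$, atoms outside $y$ have the value $\mathsf F$, and the others have the value $\mathsf U$. Conjunction and disjunction are minimum and maximum in the order $\mathsf F<\mathsf U<\mathsf T$. Negation swaps $\mathsf T$ and $\mathsf F$.

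For any sets $x,y$, let $f_{\mathcal P}(x,y)$ be the set of heads of rules whose positive body atoms lie in $x$ and whose negated atoms lie outside $y$. The operator
$$\mathcal{IC}_{\mathcal P}(x,y)=(f_{\mathcal P}(x,y),f_{\mathcal P}(y,x))$$
gives each atom the value of the disjunction of its rule bodies. To *define* $q$ *as* an $\wedge,\vee$-combination of literals is to add one rule for $q$ per disjunct of its disjunctive normal form.

### 2.2 Lattices and Signed Graphs

For an element $x$ of a product indexed by $I$ and for $U\subseteq I$, we write $x_U$ for the restriction to $U$, and $x[U{:=}a]$ for the result of replacing it by $a$.

We use the following facts about a monotone map $F$ on a chain-complete poset (Davey and Priestley 2002). It has a least fixpoint $\operatorname{lfp}F$, which is reached by transfinite iteration from the bottom and lies below every $p$ with $F(p)\le p$. By Zorn's lemma, it has a maximal fixpoint above every $p$ with $p\le F(p)$.

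A *signed graph* $G$ is a finite directed graph on a set $I$ whose edges are positive or negative. Loops and parallel edges of opposite sign are allowed. Some vertices without incoming edges may be marked as *inputs*. Walks and paths are directed unless stated otherwise, and cycles are directed and simple. A closed walk is *odd* or *even* according to its number of negative edges.

We write $\mathrm{pa}(U)$ for the set of vertices with an edge into $U$. Every vertex is its own ancestor, and a set is *ancestral* if it contains its parents. SCC stands for strongly connected component. A *positive SCC* is an SCC of the subgraph of positive edges.

An SCC has no odd cycle iff it splits into two sides such that its negative edges are exactly those between the sides. Indeed, without odd cycles all closed walks are even, so the parity of a walk from a fixed root determines a side for its endpoint.

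### 2.3 Approximation Fixpoint Theory

We follow Denecker, Marek and Truszczyński (2000). Let $\mathcal L$ be a complete lattice. Pairs are ordered by $(x,y)\le_i(x',y')$ iff $x\le x'$ and $y'\le y$. A pair is *consistent* if $x\le y$ and *exact* if $x=y$. The consistent pairs form a chain-complete poset.

A *symmetric approximation operator* has the form $\mathcal O(x,y)=(f(x,y),f(y,x))$, where $f$ is monotone in its first argument and antitone in its second. Its *stable operator* is
$$S(\mathcal O)(x,y)=(\operatorname{lfp}f(\cdot,y),\ \operatorname{lfp}f(\cdot,x)).$$
Both are $\le_i$-monotone and preserve consistency.

A *semantics* consists of a *family*, which chooses the operator, and a *mode*, which selects among its consistent fixpoints:

| mode | supported family: $\mathcal O$ | stable family: $S(\mathcal O)$ |
|---|---|---|
| all | partial supported | partial stable |
| exact | supported | stable |
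| $\le_i$-maximal | preferred | regular |
| $\le_i$-least | Kripke-Kleene | well-founded |

## 3 Conditional Independence

We first say what it means for an operator to have a given dependency graph.

**Definition 1.** A *network on* $G$ consists of a complete lattice $\mathcal L_v$ for each vertex $v$, and a map $f_v:\mathcal L\times\mathcal L\to\mathcal L_v$ for each non-input $v$, where $\mathcal L=\bigotimes_{v\in I}\mathcal L_v$. The value $f_v(x,y)$ is monotone in $x$ and antitone in $y$. It depends only on the $x_u$ with a positive edge $u\to v$ and the $y_u$ with a negative edge $u\to v$.

A choice $e$ of an element $e_v\in\mathcal L_v$ for each input gives an operator $\mathcal O^e$, by putting $f_v=e_v$. For a semantics $s$, an *$s$-model* of the network is a pair that $s$ selects for some $\mathcal O^e$.

Without inputs, a network is a single approximation operator.

A *program on* $G$ is a normal logic program whose atoms are placed at the vertices of $G$, such that every body literal is matched by an edge of its sign from the vertex of its atom to the vertex of the head. Atoms at inputs have no rules. This is a network in which $\mathcal L_v$ is the powerset of the atoms at $v$. For instance, a finite grounding of a program with variables is a program on its predicate dependency graph.

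From now on, $X,Y,Z$ are disjoint sets of vertices. They need not cover $I$.

**Definition 2.** In a network, $X$ and $Y$ are *independent given* $Z$ under $s$, written $X\perp\!\!\!\perp_s Y\mid Z$, if for all $s$-models $m,m'$ with $m_Z=m'_Z$, some $s$-model agrees with $m$ on $X\cup Z$ and with $m'$ on $Y$.

Thus, once $Z$ is known, information about $Y$ excludes no value of $X$. This is the logical independence of Darwiche (1997), applied to the set of $s$-models.

**Example 1.** Let $a,b$ be inputs, and consider
$$\mathcal P_1=\{p\leftarrow a;\ \ q\leftarrow b;\ \ p\leftarrow q;\ \ q\leftarrow p\}.$$
Suppose $p$ and $q$ are true. Among the supported models, all four values of $(a,b)$ remain possible. Among the stable models, $a$ or $b$ must hold. So $a$ and $b$ are dependent under the stable semantics, although $\{p,q\}$ d-separates them.

Now consider
$$\mathcal P_2=\{p\leftarrow a;\ \ p\leftarrow\mathrm{not}\,q;\ \ q\leftarrow b\wedge\mathrm{not}\,p\}.$$
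For every $(a,b)$, some stable model makes $p$ true and $q$ false. The well-founded model does so only if $a$ is true or $b$ is false.

## 4 Separation and AFT

Fix a signed graph $G$ and a semantics $s$. The criterion has three ingredients. The first identifies the vertices that can still vary once $Z$ is known.

**Definition 3.** Every input is a *source*. Unless the mode is least, the following are sources too: in the supported family, every cycle; in the stable family, every cycle with a negative edge.

A vertex is *free* if it is reachable in $G-Z$ from a source that lies in $G-Z$. All other vertices, including those of $Z$, are *determined*.

The second ingredient identifies the parts of the graph that observation cannot cut.

**Definition 4.** The *basic blocks* are the single vertices in the supported family, and the positive SCCs in the stable family. The *blocks* are:

- in the modes all and exact, the basic blocks;
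- in the mode least, the SCCs;
- in the mode maximal, the SCCs reachable from an odd cycle, together with the basic blocks of the remaining vertices.

The third ingredient discards the irrelevant vertices.

**Definition 5.** Let $A$ be the set of ancestors of $X\cup Y\cup Z$. In the mode exact, add the ancestors of all odd cycles. The *pruned graph* is obtained from $G[A]$ by deleting every edge that leaves a determined vertex and joins two different blocks.

The sets $X$ and $Y$ are *$s$-separated by* $Z$ if no connected component of the pruned graph, ignoring directions, contains both a free vertex of $X$ and a free vertex of $Y$.

For comparison, d-separation keeps the ancestors of $X\cup Y\cup Z$, deletes all edges leaving $Z$, and tests connectivity (Darwiche 2009).

**Example 2.** Take $X=\{a\}$, $Y=\{b\}$ and $Z=\{p,q\}$ in Example 1.

- In the graph of $\mathcal P_1$, the set $\{p,q\}$ is one block for the stable semantics and two blocks for the supported semantics. Separation holds for the latter and fails for the former.
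- In the graph of $\mathcal P_2$, separation holds for the stable, partial stable and regular semantics. It fails for the well-founded semantics.
- Add to that graph a vertex $r$ with a negative loop and an edge $r\to p$. Separation now fails for the regular semantics too, and still holds for the stable and partial stable semantics.

**Example 3.** Heyninck (2024, Section 6) considers the rules $a_j\leftarrow\mathrm{not}\,b_j$, $b_j\leftarrow\mathrm{not}\,a_j$ and $e\leftarrow b_j$ for $j=1,2$. Here $\{a_1,b_1\}$ and $\{a_2,b_2\}$ are separated by $\emptyset$ under all eight semantics. After adding $c\leftarrow\mathrm{not}\,e\wedge\mathrm{not}\,c$, they remain separated under the regular semantics. Under the stable semantics they do not, and indeed every stable model now satisfies $b_1\vee b_2$.

Soundness rests on two facts. First, models can be recognised block by block.

**Proposition 1.** *For every network on $G$ and every block $B$, there is a condition $K_B$ on the values at $B\cup\mathrm{pa}(B)$ such that the following holds. Let $A$ be ancestral and, in the mode exact, contain all odd cycles. A consistent pair over $A$ extends to an $s$-model iff it satisfies $K_B$ for all blocks $B\subseteq A$.*

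Second, the value of $Z$ fixes the values of the determined vertices.

**Proposition 2.** *Two $s$-models of a network on $G$ that agree on $Z$ agree on all determined vertices.*

Together, these facts split reasoning under evidence into one problem per component.

**Theorem 1.** *Consider a network on $G$ and a value $z$ that some $s$-model takes on $Z$. The restrictions to $A$ of the $s$-models with value $z$ form the Cartesian product of their restrictions to the components of the pruned graph. In particular, if $X$ and $Y$ are $s$-separated by $Z$, then $X\perp\!\!\!\perp_sY\mid Z$.*

Heyninck's independence is a special case. Suppose $X,Y,Z$ partition $I$, and a symmetric approximation operator makes $X$ and $Y$ independent given $Z$ in his sense. This means that its output on $X\cup Z$ ignores $Y$, and its output on $Y\cup Z$ ignores $X$. The operator is then a network on a graph whose only edges between the three sets leave $Z$. These edges lie on no cycle, so all eight criteria delete them.

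As another instance, the complete labellings of an argumentation framework are the partial stable models of a program whose dependency graph is the attack graph, with all edges negative (Wu, Caminada and Gabbay 2009). All blocks are then single vertices. Hence d-separation in the attack graph itself, cycles included, is sound for complete labellings.

## 5 Completeness of Separation

We now show that the graph entails no further independence.

**Proposition 3.** *If $X$ and $Y$ are not $s$-separated by $Z$, then $X\perp\!\!\!\perp_sY\mid Z$ fails for some program on $G$ with $O(|I|^2)$ atoms.*

The proof sends one bit from $X$ to $Y$ along a connection in the pruned graph. The difficulty is to pass the bit through a block whose vertices may all be observed, using only the signs that $G$ prescribes. The values in the block must not reveal the bit. Instead, the bit affects whether these values are *selected*, as a least, stable or maximal fixpoint.

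This gives the central result.

**Theorem 2.** *Let $G$ be a finite signed graph and let $s$ be any of the eight semantics. For disjoint $X,Y,Z$, the following are equivalent:*

1. *$X$ and $Y$ are $s$-separated by $Z$.*
2. *$X\perp\!\!\!\perp_sY\mid Z$ holds in every network on $G$.*
3. *$X\perp\!\!\!\perp_sY\mid Z$ holds in every program on $G$, with any finite number of atoms per vertex.*

*These conditions can be decided in time linear in the size of $G$. Moreover, there is a single program on $G$ whose independencies under $s$ are exactly the $s$-separations.*

In the mode least, the inputs determine the model. The criterion then characterises probabilistic independence as well.

**Corollary 1.** *Let $s$ be the Kripke-Kleene or the well-founded semantics, and let the inputs be independent discrete random variables. In every network on $G$, $s$-separation implies probabilistic conditional independence in the random $s$-model. For the single program of Theorem 2, the converse holds whenever all input values have positive probability.*

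## 6 Application to Probabilistic Logic Programs

Theorem 2 describes exactly what a predicate dependency graph entails. A graph whose vertices are single atoms can entail more. We determine how much more for probabilistic programs.

Let $H$ be a signed graph without inputs whose vertices are atoms. Let $\Omega_v$ be the finite collection of all sets of rules with head $v$ that $H$ allows, treating bodies as sets of literals.

**Definition 6.** A *random program on* $H$ is given by a distribution $\pi_v$ on each $\Omega_v$. The rule sets $\mathcal P_v$ are drawn independently. For $s$ the well-founded or the stable semantics, put
$$\mu_s(m)\ \propto \sum_{\mathcal P:\ m\text{ is an }s\text{-model of }\mathcal P}\ \prod_v\pi_v(\mathcal P_v).$$
The distribution $\mu_s$ is defined if these weights are not all zero.

This covers ground programs in which each rule is present independently with its own probability. For the well-founded semantics, $\mu_s$ is the law of the three-valued well-founded model. For the stable semantics, each stable model receives the weight of its program before normalisation.

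A *context* $z$ assigns truth values to $Z$. Let $z^+$ be $z$ with $\mathsf U$ replaced by $\mathsf T$.

**Definition 7.** A cycle is *active in* $z$ if its atoms can be given values in $\{\mathsf T,\mathsf F\}$ that

- are not all $\mathsf F$,
- agree with $z^+$ on $Z$, and
- are preserved along its positive edges and flipped along its negative edges.

For the stable semantics, an active cycle must moreover have no negative edge.

Let $A$ be the set of ancestors of $X\cup Y\cup Z$. For the stable semantics, add the ancestors of all cycles with a negative edge. Delete from $H[A]$ the edges that leave a vertex of $Z$ and lie on no active cycle. Then $X$ and $Y$ are *separated in* $z$ if no connected component meets both.

Even cycles now enter $A$ for the stable semantics, because they can change the number of models and hence the weights.

**Theorem 3.** *Let $s$ be the well-founded or the stable semantics.*

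1. *If $X$ and $Y$ are separated in $z$, they are independent in $\mu_s$ given $Z=z$, for every random program on $H$ for which $\mu_s$ is defined and $z$ has positive probability.*
2. *Outside a Lebesgue-null set of parameters $(\pi_v)_v$, the converse holds simultaneously for all $X,Y,Z$ and all two-valued contexts $z$.*

**Example 4.** Take the graph of $\mathcal P_2$, with $a$ and $b$ now ordinary atoms, and the well-founded semantics. If $p$ and $q$ are both observed true, then $a$ and $b$ are always independent. If $p$ is observed true and $q$ false, they are dependent for almost all parameters.

If exactly one edge of the cycle is made positive, the cycle is never active, and $a$ and $b$ are independent in every context on $\{p,q\}$. By Theorem 2, this independence is lost when vertices can hold several atoms.

Say that $H$ *entails* the independence of $X$ and $Y$ given $Z$ if it holds in $\mu_s$ for all random programs on $H$ for which $\mu_s$ is defined.

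**Theorem 4.** *$H$ entails the independence of $X$ and $Y$ given $Z$ iff they are separated in every two-valued context on $Z$. This can be decided in linear time for the stable semantics. It is coNP-complete for the well-founded semantics.*

The order of difficulty is thus the reverse of that for computing models.

## 7 Related Work

For acyclic graphs, Geiger, Verma and Pearl (1990) prove soundness and completeness of d-separation and extend it to deterministic vertices. Definition 3 adapts that extension to cycles. Combining counterexamples by a product follows Geiger and Pearl (1990). Completeness for almost all parameters is modelled on Meek (1995), and context-specific independence is due to Boutilier et al. (1996). Darwiche (1997) uses d-separation for propositional databases structured by an acyclic graph.

The closest work on non-monotonic formalisms gives sound tests. Rienstra et al. (2020) transform an argumentation framework into an acyclic graph and apply d-separation there. Blümel et al. (2025) give sound polynomial tests for assumption-based argumentation. Rückschloß and Weitkämper (2023) apply d-separation to acyclic ProbLog programs, and prove completeness for positive programs with singly connected graphs. Their completeness concerns individual programs. Ours concerns what a graph entails, and allows arbitrary cycles and negation.

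Cycles have also been studied in causal modelling. Neal (2000) showed that d-separation can fail for the discrete feedback models of Pearl and Dechter (1996). Spirtes (1995) and Forré and Mooij (2017) treat each SCC as a unit, which yields $\sigma$-separation. When every non-input vertex has a private unobserved input, our criterion for the mode least is $\sigma$-separation. In that case the criterion is not new, and our contribution is its completeness for logic programs with prescribed signs. Ferradini, Gitton and Vilasini (2025) give a sound and complete criterion for finite cyclic equations, weighting solutions as in Definition 6. Their solutions correspond to supported models, without signs or a minimality condition.

Our soundness proofs use familiar decompositions in algebraic form. These are splitting (Vennekens, Gilis and Denecker 2006), SCC-recursiveness (Baroni, Giacomin and Guida 2005), the module theorem for positive SCCs (Oikarinen and Janhunen 2008), and the behaviour of graphs without odd cycles (Fages 1994; Dung 1995). Lemma 4 is a form of the known characterisation of models by justifications (Fages 1994; Denecker, Brewka and Strass 2015). The polynomial factorisation used for Theorem 3 adapts an argument of Garrabrant (2021).

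## 8 Conclusion

For eight semantics of symmetric approximation operators, we have determined exactly which conditional independencies follow from a finite signed dependency graph. For random programs with one atom per vertex, we have done so for the stable and well-founded semantics, including independence in two-valued contexts.

An individual program can have more independencies than its graph entails. Two questions about graphs also remain open here: a complete non-probabilistic criterion when each vertex holds exactly one atom, and completeness in a single context that contains undefined values.

## A Proofs for Section 4

**Lemma 1.** *Let $F$ be monotone on a product of chain-complete posets, let $p=\operatorname{lfp}F$, and let $U$ be a set of coordinates. Then $p_U$ is the least fixpoint of $a\mapsto F(p[U{:=}a])_U$.*

*Proof.* Let $a$ be that least fixpoint. Since $p_U$ is a fixpoint of the same map, $a\le p_U$. For $q=p[U{:=}a]$ we have $F(q)_U=a$ and $F(q)\le F(p)=p$. Hence $F(q)\le q$, and so $p\le q$. ∎

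We next put the two families in a common form. In the supported family, let $g=f$. In the stable family, define for each positive SCC $B$
$$g_B(x,y)=\operatorname{lfp}\big(a\mapsto f_B(x[B{:=}a],y)\big).$$
In the stable family, the equation $x=g(x,y)$ has exactly one solution for fixed $y$, because $g_B$ reads $x$ only on positive SCCs that precede $B$ along positive edges. By Lemma 1, this solution is $\operatorname{lfp}f(\cdot,y)$.

So in both families, the fixpoints from which the mode selects are the consistent fixpoints of
$$\Gamma(x,y)=(g(x,y),g(y,x)).$$
The map $g$ is monotone in its first argument and antitone in its second. For a basic block $B$, the map $g_B$ reads its first argument only at positive parents of $B$, and its second only at negative parents of $B$.

Let $C$ be an SCC other than an input. Fixing consistent values $m$ on $\mathrm{pa}(C)\setminus C$ turns $\Gamma$ into a monotone map $\Gamma_C^m$ on the consistent pairs over $C$. The *outcomes* of $C$ are the fixpoints of $\Gamma^m_C$ that the mode selects. The outcomes of an input are its exact pairs.

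**Lemma 2.** *A consistent pair $m$ is an $s$-model iff $m_C$ is an outcome of $C$ for every SCC $C$.*

*Proof.* Fix the inputs and order the SCCs topologically. The modes all and exact are immediate.

For the mode least, build $m$ from the least local fixpoints, and let $m'$ be any consistent fixpoint. If $m\le_i m'$ before $C$, then $\Gamma^m_C(m'_C)\le_i\Gamma_C^{m'}(m'_C)=m'_C$. Thus $m_C\le_im'_C$, and by induction $m$ is least.

For the mode maximal, suppose every $m_C$ is locally maximal. By induction along the order, every consistent fixpoint above $m$ equals $m$.

Conversely, suppose $m$ is a fixpoint and some $m_C$ is not locally maximal. Define $m'$ to equal $m$ before $C$ and to be a strictly greater local fixpoint on $C$. At each later SCC $D$ we have $m_D=\Gamma^m_D(m_D)\le_i\Gamma^{m'}_D(m_D)$, so we can choose a local fixpoint $m'_D\ge_i m_D$. The result is a consistent fixpoint strictly above $m$. ∎

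**Lemma 3.** *Let $C$ be an SCC, not an input, that has no odd cycle, and let $m$ be exact on $\mathrm{pa}(C)\setminus C$. Every fixpoint of $\Gamma^m_C$ lies below an exact one. Hence exact fixpoints exist, and they are precisely the maximal ones.*

*Proof.* Split $C$ into sides $C^+$ and $C^-$ as in Section 2.2. Every basic block in $C$ lies within one side. Thus, inside $C$, the map $g_{C^+}$ reads its first argument only on $C^+$ and its second only on $C^-$. The same holds with the sides exchanged.

Let $(a,b)$ be a fixpoint, and let $u$ agree with $a$ on $C^+$ and with $b$ on $C^-$. Suppressing the exact values outside $C$, we get
$$g_{C^+}(u,u)=g_{C^+}(a,b)=a_{C^+},\qquad g_{C^-}(u,u)=g_{C^-}(b,a)=b_{C^-}.$$
So $(u,u)$ is a fixpoint, and $a\le u\le b$. Finally, $\Gamma^m_C$ has a fixpoint, and exact pairs are maximal among consistent pairs. ∎

**Proof of Proposition 1.** For an input, $K_B$ says that the value is exact. For the other blocks, define $K_B$ as follows.

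- In the mode all, it says that $\Gamma(m)_B=m_B$.
- In the mode exact, it says that $\Gamma(m)_B=m_B$ and that $m_B$ is exact.
- In the mode least, it says that $m_B$ is an outcome.
- In the mode maximal, it says that $m_B$ is an outcome if $B$ is reachable from an odd cycle. Otherwise it is the condition of the mode exact.

The conditions for $B\subseteq A$ hold together iff $m_C$ is an outcome for every SCC $C\subseteq A$. This needs an argument only in the mode maximal. There, the vertices not reachable from an odd cycle form an ancestral set, and Lemma 3 applies to its SCCs inductively.

By Lemma 2, it remains to choose outcomes for the SCCs outside $A$ in topological order. Outcomes always exist in the modes all, maximal and least. In the mode exact, these SCCs have no odd cycle, so Lemma 3 supplies them. ∎

**Proof of Proposition 2.** Let $m=(x,y)$ and $m'=(x',y')$ agree on $Z$. Let $U$ be the set of determined vertices outside $Z$. It contains no source, and $\mathrm{pa}(U)\subseteq U\cup Z$.

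Suppose first that the mode is not least. In the supported family, $G[U]$ is acyclic, and the fixpoint equations determine $m_U$ from $m_Z$. In the stable family, no SCC $K$ of $G[U]$ contains a negative edge. By Lemma 1,
$$x_K=\operatorname{lfp}\big(a\mapsto f_K(x[K{:=}a],y)\big),$$
and likewise with $x$ and $y$ exchanged. The right-hand sides read only $\mathrm{pa}(K)\setminus K$. Induction over these SCCs gives $m_U=m'_U$.

For the Kripke-Kleene semantics, Lemma 1 shows that $m_U$ and $m'_U$ are least fixpoints of the same map.

For the well-founded semantics, let $e$ be the input values of $m$. Let $Q$ be the set of pairs $(a,b)\le_im$ with $(a,b)_U\le_im'_U$. It contains the bottom and is closed under suprema of chains. We show that it is closed under $S(\mathcal O^e)$.

Take $(a,b)\in Q$ and let $(a^+,b^+)$ be its image. Then $(a^+,b^+)\le_im$, and $(a,b)\le_im'$ holds on $U\cup Z$. Put $t=x[U{:=}x_U\sqcap x'_U]$. We have
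$$f(t,b)\le f(x,y)=x,\qquad f_U(t,b)\le f_U(x',y')=x'_U.$$
Hence $f(t,b)\le t$. This gives $a^+\le t$, and so $a^+_U\le x'_U$.

Next, $b^+_Z\ge y_Z=y'_Z$, so
$$f_U(y'[U{:=}b^+_U],x')\le f_U(b^+,a)=b^+_U.$$
By Lemma 1, $y'_U$ is the least fixpoint of $c\mapsto f_U(y'[U{:=}c],x')$. Hence $y'_U\le b^+_U$.

Thus $Q$ is closed under the stable operator and contains its least fixpoint $m$. So $m_U\le_im'_U$, and equality follows by symmetry. ∎

**Proof of Theorem 1.** By Proposition 2, $z$ fixes the values of all determined vertices. Substitute these values in the conditions of Proposition 1. Then $K_B$ mentions only free vertices of $B\cup\mathrm{pa}(B)$. These lie in one component, since pruning keeps the edges inside $B$ and the edges leaving free vertices. This gives the product.

Suppose $X$ and $Y$ are separated, and let $m,m'$ be models with value $z$. Take $m$ on the components containing a free vertex of $X$, and $m'$ on the others. The result extends to the model required by Definition 2. ∎

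## B Proofs for Section 5

**Proof of Proposition 3.** We build the program in stages, using fresh atoms each time. Its models do not depend on how atoms are grouped into vertices. We can therefore compute them by applying Lemma 2 to the dependency graph on its atoms. The SCCs of that graph will be single atoms and the rings defined next.

*Step 0: wires and rings.* A *signal at* $w$ is a literal that $G$ allows in rules with head at $w$.

A *wire* starts from an atom and follows a walk of positive length to a vertex $w$. It has a fresh atom at each inner position of the walk. That atom is defined as the preceding atom, negated if the edge is negative. The wire delivers a signal at $w$, whose value is that of the starting atom or its negation, according to the parity of the walk. The signal can be stored in one more atom at $w$.

A *ring* is the same construction along a closed walk, with every atom defined as its incoming literal. The rules of an even ring have three fixpoints: two opposite exact ones, $\rho$ and $-\rho$, and all-$\mathsf U$. The rules of an odd ring have only the fixpoint all-$\mathsf U$.

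If a ring has a negative edge, it contains no positive cycle, so $g=f$ on it in both families. This remains true after the modifications below. If it has no negative edge, its only fixpoint in the stable family is all-$\mathsf F$.

*Step 1: a chain of blocks.* Take a simple undirected path in the pruned graph from a free vertex of $X$ to a free vertex of $Y$. Let $v_0,\dots,v_k$ be its free vertices in order. For each $j\ge1$, some block $B_j\subseteq A$ satisfies
$$v_{j-1},v_j\in B_j\cup\mathrm{pa}(B_j).$$
If the two vertices are adjacent on the path, take the block of the head of their edge. Otherwise, the determined vertices between them lie in one block, because pruning keeps an edge leaving a determined vertex only inside a block. For the same reason, each of $v_{j-1},v_j$ lies in that block or is a parent of it.

No $B_j$ is an input, since $B_j\cup\mathrm{pa}(B_j)$ has at least two vertices.

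*Step 2: pairs.* We place a *pair* of atoms at each $v_j$. If $v_j$ is an input, take two fresh input atoms. Otherwise, choose a source in $G-Z$ and a walk of positive length in $G-Z$ from it to $v_j$. At the source, create two fresh input atoms, or two rings that each traverse the source cycle twice. Run two parallel wires along the walk, and store their signals at $v_j$.

Source rings occur only when the mode is not least, and in the stable family they have negative edges. So both their exact fixpoints are outcomes. The pairs can therefore independently take any exact values. All atoms of this step lie outside $Z$.

We aim at two models: $m$, in which all pairs are $(\mathsf T,\mathsf F)$, and $m'$, in which all pairs are $(\mathsf F,\mathsf T)$. Every atom added from now on will have the same value in both.

*Step 3: links.* A *test* is an atom at a vertex of $A$, together with a target value. Fix $j\ge1$ and write $B=B_j$.

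The pair at $v_{j-1}$ provides two signals at some $w\in B$. If $v_{j-1}\in B$, let $w=v_{j-1}$ and use the bodies that define the pair. Otherwise, use an edge from $v_{j-1}$ into $B$. Call the signals $\alpha$ and $\bar\alpha$, where $\alpha$ is the one that is false in $m$. In the same way, the pair at $v_j$ provides signals $\beta,\bar\beta$ at some $w'\in B$, where $\beta$ is the one that is true in $m$. Thus $(\alpha,\beta)$ is $(\mathsf F,\mathsf T)$ in $m$ and $(\mathsf T,\mathsf F)$ in $m'$.

Add tests at $w$, defined as $\alpha\wedge\bar\alpha$ with target $\mathsf F$ and as $\alpha\vee\bar\alpha$ with target $\mathsf T$. Both pass iff $\alpha$ and $\bar\alpha$ have opposite exact values. Do the same for $\beta,\bar\beta$ at $w'$.

We now build a *link* with one more test. Whenever the four tests above pass, it will have the following property.

> (∗) If $\alpha$ or $\beta$ is true, the link has a unique outcome. This outcome does not depend on which of them is true, and it passes the test. If both are false, no outcome passes the test.

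*Case 1: $w=w'$.* Define an atom at $w$ as $\alpha\vee\beta$, with target $\mathsf T$. This case covers all blocks that consist of one vertex.

*Case 2: $w\ne w'$, and either the mode is least, or the family is stable and $B$ is a positive SCC.* Choose a closed walk in $B$ through $w$ and $w'$, using only positive edges if $B$ is a positive SCC. Build a ring that traverses it twice. Let $\rho$ be an exact fixpoint of this even ring with at least one true atom.

Take a ring atom $c$ at $w$, with incoming literal $\ell$, and redefine it as
$$(\bar\alpha\wedge\ell)\vee(\alpha\wedge\rho(c)),$$
where the constant $\rho(c)$ is simplified away. Do the same at $w'$ with $\beta,\bar\beta$. The test is a ring atom that is true in $\rho$, with target $\mathsf T$.

If $\alpha$ or $\beta$ is true, one atom is forced to its value in $\rho$, and this value propagates around the ring. So $\rho$ is the only fixpoint of the rules. A local fixpoint of $\Gamma$ exists and is a fixpoint of the rules, so $\rho$ is the only outcome.

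If both are false, the ring behaves as an unmodified ring. Its only outcome is all-$\mathsf F$ if the family is stable and the ring has no negative edge. Otherwise the mode is least, and the only outcome is all-$\mathsf U$. In either case the test fails.

*Case 3: all remaining cases.* Now $w\neq w'$, the mode is maximal, and $B$ is an SCC reachable from an odd cycle. If the family is stable, $B$ contains a negative edge.

Build a ring on that odd cycle. Wires from it provide a signal $\upsilon$ of value $\mathsf U$ at any vertex of $B$ where one is needed. Put
$$d_{\mathsf T}(\ell)=\ell\wedge\upsilon,\qquad d_{\mathsf F}(\ell)=\ell\vee\upsilon.$$
Thus $d_\tau$ changes the value $\tau$ to $\mathsf U$ and leaves the other two values unchanged.

Choose a closed walk in $B$ through $w$ and $w'$, including a negative edge if $B$ has one. Build a ring that traverses it twice. It has at least four atoms, and exact fixpoints $\pm\rho$. Redefine a ring atom $c$ at $w$, with incoming literal $\ell$, as
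$$(\bar\alpha\wedge\ell)\vee(\alpha\wedge d_{\rho(c)}(\ell)).$$
Do the same at $w'$ with $\beta,\bar\beta$. Redefine a third ring atom $c'$, with incoming literal $\ell'$, as $d_{-\rho(c')}(\ell')$. The test is any ring atom, with target $\mathsf U$.

Each ring atom receives either the value of its incoming literal or $\mathsf U$. Hence all-$\mathsf U$ is a fixpoint, and the only other candidates are $\pm\rho$. The atom $c'$ excludes $-\rho$. The valuation $\rho$ is a fixpoint iff $\alpha$ and $\beta$ are both false. So the unique maximal fixpoint is $\rho$ in that case, and all-$\mathsf U$ otherwise. This proves (∗).

*Step 4: enforcing the tests.* If a test lies at an ancestor of $X\cup Y\cup Z$, wire it to an atom in $X\cup Y\cup Z$, unless it is there already. The value of that atom determines the value of the test.

Otherwise, the mode is exact and the test lies at an ancestor of an odd cycle. Wire it to a signal $\gamma$ at a vertex of that cycle. Let $\tau\in\{\mathsf T,\mathsf F\}$ be the value of $\gamma$ when the test passes. Build a ring on the cycle. Redefine its atom at that vertex, with incoming literal $\ell$, as $\ell\vee\gamma$ if $\tau=\mathsf T$ and as $\ell\wedge\gamma$ if $\tau=\mathsf F$.

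If $\gamma=\tau$, this ring has a unique fixpoint, which is exact. If $\gamma$ has the opposite value, it has no exact fixpoint. So such a test passes in every model.

*Step 5: conclusion.* By (∗) and Lemma 2, the intended values of the pairs extend to $s$-models $m$ and $m'$. Both pass all tests, and they differ only on atoms of Step 2. In particular $m_Z=m'_Z$.

Suppose an $s$-model $m''$ agrees with $m$ on $X\cup Z$ and with $m'$ on $Y$. By Step 4, it passes all tests. Its pair at $v_0\in X$ is as in $m$. If its pair at $v_{j-1}$ is as in $m$, then $\alpha$ is false. By (∗), $\beta$ is true and $\bar\beta$ is false, so its pair at $v_j$ is as in $m$. By induction, this holds at $v_k\in Y$, contradicting agreement with $m'$.

There are $O(|I|)$ wires and rings, and each can be chosen of length $O(|I|)$. ∎

**Proof of Theorem 2.** Theorem 1 gives (1)⇒(2). The implication (2)⇒(3) is immediate, and Proposition 3 gives (3)⇒(1).

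For the single program, take a program from Proposition 3 for each non-separated triple, on disjoint sets of atoms, and form their union. By Lemma 2, its models are the tuples of models of the parts, and every part has a model. A counterexample $m,m'$ in one part remains a counterexample when both are extended by the same models of the other parts. The separated triples are independent by Theorem 1.

For the running time, compute the SCCs of $G$, of its positive subgraph and of $G-Z$. An SCC contains a cycle iff it contains an edge. It contains a cycle with a negative edge iff it contains a negative edge. It contains an odd cycle iff the two-colouring of Section 2.2 fails. The remaining work is a constant number of graph searches. ∎

**Proof of Corollary 1.** By Lemma 2, the restriction of the model to $A$ is a function of the inputs in $A$. A value $m_A$ has probability zero if it violates some $K_B$. Otherwise, its probability is the product of the probabilities of its input values. Given $Z=z$, this expression factorises over the components, as in the proof of Theorem 1.

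Conversely, if all input values have positive probability, the support of the distribution is the set of $s$-models. Probabilistic independence implies Definition 2 for the support. For the single program, this implies separation. ∎

## C Proofs for Section 6

Let $m$ be a consistent fixpoint of $\mathcal{IC}_{\mathcal P}$. In the following two notions, each chosen literal contributes its edge to the head of its rule.

- A *derivation* chooses, for each non-false atom, a rule with non-false body and all positive literals of that body. The resulting edges must form no cycle.
- A *justification* chooses, for each true atom, a rule with true body and all literals of that body. For each rule with false head, it chooses one false body literal. The resulting edges must form no cycle through a true atom.

In a justification, positive edges preserve values and negative edges flip them.

**Lemma 4.** *An exact fixpoint of $\mathcal{IC}_{\mathcal P}$ is stable iff it has a derivation. A consistent fixpoint is the well-founded model iff it has a derivation and a justification.*

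*Proof.* Write $f=f_{\mathcal P}$ and $m=(x,y)$. A derivation exists iff $y=\operatorname{lfp}f(\cdot,x)$. In one direction, use induction along its edges. In the other, choose rules that first derive each atom. This proves the first claim.

Suppose $m$ is the well-founded model. Then it has a derivation. Let $(x^n,y^n)$ be the iterates of the stable operator from the bottom. The *rank* of a true or false atom is the first $n$ at which it has that value.

For a true atom of rank $n$, choose a rule that first derives it in the computation of $x^n=\operatorname{lfp}f(\cdot,y^{n-1})$. For a false atom of rank $n$, each of its rules has a positive body atom outside $y^n$ or a negated atom in $x^{n-1}$. Choose that literal.

Ranks never decrease along the chosen edges, and they increase along negative ones. Thus a cycle through a true atom would be positive, and would consist of true atoms of one rank $n$. The time of derivation in $x^n$ would increase strictly around it, which is impossible.

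Conversely, suppose both objects exist. The derivation gives $y=\operatorname{lfp}f(\cdot,x)$. Induction along the positive edges of the justification between true atoms gives $x=\operatorname{lfp}f(\cdot,y)$. So $m$ is partial stable, and the well-founded model $w=(x_w,y_w)$ satisfies $w\le_im$.

Let $D$ be the set of atoms that are undefined in $w$ but not in $m$. Suppose $D\ne\emptyset$. Restrict the justification to $D$, and choose an SCC $K$ with no incoming edge from $D\setminus K$. Every literal chosen for a head in $K$ either has its atom in $K$ or has the same value in $w$ as in $m$.

If $K$ contains a true atom, then $K$ is that single atom, without a loop. Its chosen body is true in $w$, so the atom is true in $w$, a contradiction.

Otherwise, every rule with head in $K$ has a literal that is false in $w$, or a positive body atom in $K$. Hence $f(y_w\setminus K,x_w)\subseteq y_w\setminus K$. As $\emptyset\ne K\subseteq y_w$, this contradicts $y_w=\operatorname{lfp}f(\cdot,x_w)$. ∎

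**Proof of Theorem 3, part 1.** By Lemma 2, every model of the rules for $A$ extends in exactly one way to a model of the whole program. For the stable semantics, this holds because the SCCs outside $A$ contain no negative edge. We may therefore assume that $A$ contains all atoms.

Let $V_1$ be the union of the components that meet $X$, and let $V_2$ be the rest, so that $Y\subseteq V_2$. Let $R$ be the set of pairs $(\mathcal P,m)$ such that $m$ is an $s$-model of $\mathcal P$ and $m_Z=z$.

Given $(\mathcal P,m)$ and $(\mathcal P',m')$ in $R$, form $(\mathcal P'',m'')$ by taking rules and values from the first on $V_1$ and from the second on $V_2$. We show that it lies in $R$.

All parents of $V_j$ lie in $V_j\cup Z$, so $m''$ is a fixpoint of $\mathcal{IC}_{\mathcal P''}$. Combine the derivations of $m$ and $m'$ according to the side of each head. For the well-founded semantics, combine their justifications in the same way.

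Any forbidden cycle in the result is active in $z$. In a derivation, it is a positive cycle of non-false atoms, and all-$\mathsf T$ is a suitable valuation. In a justification, $m''$ itself is a suitable valuation. No edge of an active cycle is deleted, so the cycle lies within $V_1$ or within $V_2$. It was then already a forbidden cycle for $m$ or $m'$, which is impossible. By Lemma 4, $(\mathcal P'',m'')\in R$.

Thus $R$ is a Cartesian product over $V_1$ and $V_2$. The weights factorise in the same way, and independence follows. ∎

**Proof of Theorem 3, part 2.** Fix $X,Y,Z$ and a two-valued context $z$. Let $N(\mathcal P)$ be the number of $s$-models of $\mathcal P$ with value $z$ on $Z$. Introduce a variable $t_{v,\omega}$ for each $\omega\in\Omega_v$, and put
$$Q=\sum_{\mathcal P}N(\mathcal P)\prod_v t_{v,\mathcal P_v}.$$
This polynomial is non-zero, since a program consisting of facts realises $z$. Define $Q^X_a$, $Q^Y_b$ and $Q_{a,b}$ in the same way, counting only the models with value $a$ on $X$, with value $b$ on $Y$, or with both.

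For positive parameters, independence given $z$ says that
$$Q_{a,b}\,Q=Q^X_a\,Q^Y_b\qquad\text{for all }a,b \tag{1}$$
holds at $t=\pi$. We show that if (1) holds as a polynomial identity, then $X$ and $Y$ are separated in $z$.

This suffices. Without separation, some difference of the two sides is then a non-zero polynomial. It is homogeneous in the variables of each atom, so it does not vanish identically on the product of the probability simplices. Its zeros there form a null set. There are only finitely many choices of $X,Y,Z,z$.

*Factorisation.* The polynomial $Q$ is homogeneous of degree one in the variables of each atom. Factors of a homogeneous polynomial are homogeneous, so the irreducible factors of $Q$ partition the atoms.

By (1), an irreducible factor that fails to divide some $Q^X_a$ divides every $Q^Y_b$. Let $q_2$ be the product of the factors that divide every $Q^X_a$, and write $Q=q_1q_2$. Let $V_1$ and $V_2$ be the corresponding sets of atoms, which we call *sides*. By counting degrees, $Q^X_a/q_2$ involves only $V_1$, and $Q^Y_b/q_1$ involves only $V_2$. Comparing coefficients gives two principles.

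(A) *Suppose two programs differ only at $u$, both have $N=1$, and their counted models differ on $X$. Then $u\in V_1$. If the models differ on $Y$, then $u\in V_2$.*

Indeed, the fraction of counted models with a given value on $X$ depends only on the rules for $V_1$, and symmetrically for $Y$.

(B) *Suppose distinct atoms $u,v$ each have a "safe" and a "risky" rule set, with all other rules fixed. Suppose $N\ne1$ when both are risky, and $N=1$ in the other three cases. Then $u$ and $v$ are on the same side.*

Indeed, this $2\times2$ matrix of values of $N$ is non-singular. If $u$ and $v$ were on different sides, it would have rank at most one.

We apply these principles to small programs. An atom is *constant* if it has just a fact or no rule. It *copies* along an edge if it is defined as the literal of that edge. Below, atoms on the chosen path or cycle copy unless stated otherwise. All other atoms are constant, with the values $z$ on $Z$.

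(i) *If a path from $u$ to $X$ avoids $Z$, then $u\in V_1$. Likewise for $Y$ and $V_2$.* Make $u$ constantly true or constantly false, and apply (A). In particular, $X\subseteq V_1$ and $Y\subseteq V_2$.

(ii) *If a path from $u\notin Z$ to $v\in Z$ meets $Z$ only in $v$, then $u$ and $v$ are on the same side.* For $u$, the safe choice is the constant that propagates to $z(v)$, and the risky choice is the other constant. For $v$, the safe choice is the constant $z(v)$, and the risky choice is to copy. When both are risky, $N=0$. Apply (B).

(iii) *An active cycle that meets $Z$ lies on one side.* Let $\rho$ be its valuation. For two of its atoms, the safe choice is the constant given by $\rho$, and the risky choice is to copy. If either is safe, the cycle evaluates to $\rho$ and $N=1$.

If both are risky and the cycle has a negative edge, the semantics is well-founded and the cycle evaluates to all-$\mathsf U$. If it has no negative edge, it evaluates to all-$\mathsf F$, whereas $\rho$ is all-$\mathsf T$. In both cases $N=0$. Apply (B).

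(iv) *For the stable semantics, let $C$ be a cycle that has a negative edge and avoids $Z$. Then $C$ lies on one side, together with every atom that has a path to $C$ avoiding $Z$.* For two atoms of $C$, the safe choice is a constant and the risky choice is to copy. When both are risky, $N$ is $0$ or $2$, according to the parity of $C$. Otherwise $N=1$. Apply (B).

For $u\notin C$, end the path at its first atom $v$ of $C$. Let $\gamma$ be the last literal of the path, and let $\ell$ be the literal entering $v$ along $C$. For $u$, the safe choice is the constant that makes $\gamma$ true, and the risky choice is the other constant. For $v$, the safe choice is a constant, and the risky choice is the definition $\ell\vee\gamma$. Again $N\in\{0,2\}$ when both are risky, and $N=1$ otherwise.

*Conclusion.* Let $u\to v$ be an edge kept in Definition 7. If $u\in Z$, both ends are on the same side by (iii).

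Let $u\notin Z$. Since $v\in A$, it has a path to $X\cup Y\cup Z$ or, for the stable semantics, to a cycle as in (iv). Take a shortest such path, with endpoint $r$. It meets $Z$ at most in $r$. Through the edge $u\to v$, the atom $u$ also has a path to $r$ that meets $Z$ at most in $r$. By (i), (ii) or (iv), $u$ and $v$ are on the same side.

So no kept edge joins $V_1$ and $V_2$. As $X\subseteq V_1$ and $Y\subseteq V_2$, the two sets are separated in $z$. ∎

**Proof of Theorem 4.** Separation in $z$ is the same as separation in $z^+$. The characterisation therefore follows from Theorem 3.

For the stable semantics, the all-true context activates every cycle without a negative edge. So it is the only context that needs checking. An edge lies on such a cycle iff it is positive and its ends lie in the same positive SCC. This gives linear time.

For the well-founded semantics, non-entailment has a polynomial certificate. It consists of a two-valued context, an undirected path from $X$ to $Y$ in $H[A]$, and an active cycle through each edge of the path that leaves a vertex of $Z$.

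For hardness, we use the following result: given a directed graph $D$ and distinct vertices $a,b$, it is NP-complete to decide whether there is a simple path of even length from $a$ to $b$ (LaPaugh and Papadimitriou 1984).

Make all edges of $D$ negative. Add atoms $p,q,u,v$ and the positive edges
$$b\to p,\qquad p\to q,\qquad q\to a,\qquad u\to p,\qquad v\to q.$$
Let $X=\{u\}$ and $Y=\{v\}$, and let $Z$ consist of all other atoms.

A simple path of even length from $a$ to $b$ closes to an even cycle through $p\to q$. This cycle is active in a suitable two-valued context, and in that context $u$ and $v$ are connected.

Conversely, suppose $u$ and $v$ are connected in some context. Then $b\to p$ or $p\to q$ is kept, and so lies on an active cycle. That cycle consists of $b\to p\to q\to a$ and a simple path from $a$ to $b$ in $D$. Active cycles are even, so this path has even length. ∎
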